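# Sharp lower bounds on the number of full gradients for convex finite-sum optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact proximal stochastic gradient (IPSG) method of Wang, Wang and Zhang minimizes a regularized average of $n$ convex $L$-smooth functions. It reaches accuracy $\varepsilon$ with $\mathcal O(\log(1/\varepsilon))$ full gradients and $\mathcal O(L/\varepsilon^\tau)$ further component gradients, where $\tau>1$. We determine the best trade-off between these two costs, over all randomized methods and in unrestricted dimension. Let $R$ bound the initial distance to a solution. With $N\ge1$ full gradients and $M$ further component gradients, where $2^{17\cdot2^N}\le M\le n/2$, the optimal worst-case expected error is $\Theta(LR^2M^{-(1-2^{-N})})$. A retuned IPSG method attains it. We also treat methods that never form a full gradient, and prove that the complexity of reaching accuracy $LR^2/n$ is $n\log_2\log_2n\pm\mathcal O(n)$ component gradients. Hence the term $n\log\log n$ in the best known upper bounds cannot be removed. Matching bounds are also given for strongly convex problems whose condition number is at least 6 and much smaller than $n$.

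**Keywords** Convex composite optimization · Finite sums · Variance reduction · Inexact methods · Lower complexity bound

**Mathematics Subject Classification** 90C25 · 90C60 · 65K10

## 1 Introduction

This paper concerns the complexity of the problem

$$\min_{w\in\mathbb R^d}\ P(w):=f(w)+h(w),\qquad f(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1.1}$$

where each $f_i$ is convex with an $L$-Lipschitz gradient and $h$ is closed and convex. Methods start at the origin and seek a point whose expected objective gap is at most $\varepsilon$. In the general convex case we assume that some solution has norm at most $R$, and we put $\Lambda=LR^2/\varepsilon$. When $f$ is $\mu$-strongly convex, we put $\kappa=L/\mu$.

Variance-reduced methods such as SVRG [8] and Prox-SVRG [16] work in epochs. An epoch computes one full gradient, at a point called the snapshot, and then takes many cheap stochastic steps. In the general convex case, $\mathcal O(\log(1/\varepsilon))$ full gradients and $\mathcal O(1/\varepsilon)$ stochastic steps suffice [1, 11]. Wang, Wang and Zhang [14] allow the proximal subproblems to be solved inexactly. Their IPSG method uses $(n+\kappa)\,\mathcal O(\log(1/\varepsilon))$ component gradients in the strongly convex case, and

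$$\mathcal O\!\left(n\log\frac1\varepsilon+\frac L{\varepsilon^\tau}\right)\tag{1.2}$$

in the general convex case. Both the number of epochs and the exponent $\tau>1$ depend on how fast the epochs grow. This raises the question studied here: how many full gradients does a given exponent $\tau$ require?

Better upper bounds on the total cost have since been found. Acceleration gives $\mathcal O(n\log n+\sqrt{n\Lambda})$ [9]; see [10] for a recent inexact accelerated method. Song, Jiang and Ma [13] obtained

$$\mathcal O\big(n\log\log n+\sqrt{n\Lambda}\big),\tag{1.3}$$

and Carmon et al. [3] reached the same bound by another method. The lower bound of Woodworth and Srebro [15] is $\Omega(n+\sqrt{n\Lambda})$. It leaves open whether a bounded number of passes over the components can give accuracy $LR^2/n$. To our knowledge, no earlier lower bound excludes this.

We prove the following results. The lower bounds hold with $h=0$, in sufficiently large dimension, for arbitrary randomized methods. They remain valid when proximal points of the components are available.

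- **Full gradients against stochastic steps.** Suppose that $N\ge1$ and $2^{17\cdot2^N}\le M\le n/2$. With $N$ full gradients and $M$ further component gradients, the optimal error is $\Theta(LR^2M^{-(1-2^{-N})})$, with absolute constants. Thus the best exponent in a bound that uses $N$ full gradients and holds for all $n$ is
$$\tau_N=\frac{2^N}{2^N-1}.$$
IPSG attains this exponent with suitable parameters and tolerances (Corollary 4.3).

- **Total cost.** Fix $N\ge1$ and $\omega\in(0,1)$, and let $n$ be large. With $(N+1-\omega)n$ component gradients, used in any way, the optimal error is of order $LR^2n^{-(1-2^{-N})}$. The exponents are $1/2,3/4,7/8,\dots$, whereas [15] gives only the order $LR^2/n$ for these budgets. Accuracy $LR^2/n$ takes $n\log_2\log_2n\pm\mathcal O(n)$ component gradients, so the first term of (1.3) is necessary (Corollary 4.4).

- **Strongly convex problems.** If $\kappa\ge6$ and $n/\kappa$ is large, then with the same budget the optimal ratio of final to initial gap is of order $(\kappa/n)^N$ (Corollary 3.3).

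The lower bounds are the main contribution. They use a chain of hidden vectors that must be discovered in order, a device that goes back to [12] and is also used in [15]. Smooth functions that vanish near the queried points are used to hide information in [2]. Here each hidden vector is a string of $n$ signs, and each component can disclose one of them. It does so only near the solution of the preceding link. The links are nonconvex, and a known quadratic restores the convexity of every component.

The upper bounds adapt known ideas to inexact subproblems. These are the doubling epochs of [1, 14], the doubly exponential schedules of [3, 13], and the step-halving stages of [7]. Iterated logarithms also arise, in a different oracle model, in batched stochastic optimization [4].

Section 2 describes the model, the method and the hard problems. Sections 3 and 4 treat the strongly convex and the general convex case. Section 5 concludes.

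**Notation** The norm is Euclidean, and $\operatorname{prox}_{\eta g}(y)$ is the minimizer of $g(x)+\|x-y\|^2/(2\eta)$. For a solution $w_*$ of (1.1), we write
$$G(w)=P(w)-P(w_*),\qquad B(w)=f(w)-f(w_*)-\langle\nabla f(w_*),w-w_*\rangle .$$

## 2 The IPSG method and a family of hard problems for (1.1)

The following assumption is in force throughout.

**AS.1** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient. The function $h$ is closed, proper and convex, $0\in\operatorname{dom}h$, and (1.1) has a solution $w_*$.

**Definition 2.1** A *query* consists of an index $i$, a point $y\in\mathbb R^d$ and a number $\eta>0$. Its answer is
$$\big(f_i(y),\ \nabla f_i(y),\ \operatorname{prox}_{\eta f_i}(y)\big).$$
A *method* knows $n$, $d$, $h$ and the constants of the problem class. It chooses each query, and finally an output $\hat w$, as a measurable function of the previous answers and a random seed. A bound on its number of queries must hold on every run. The *optimal error* for a given budget is the infimum over methods of the supremum of $\mathbb E[G(\hat w)]$ over all problems in the class, in all dimensions.

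Our upper bounds use only gradients of the components. Following [14, Definition 2.1], we call $w^+$ an $(\bar\varepsilon,\hat\varepsilon)$-solution of the proximal subproblem with data $(w,v,\eta)$ if there is a vector $u$ such that

$$\|u\|\le\sqrt{2\eta\bar\varepsilon},\qquad \frac{w-w^+-u}{\eta}-v\in\partial_{\hat\varepsilon}h(w^+).\tag{2.1}$$

Here $\partial_{\hat\varepsilon}$ is the $\hat\varepsilon$-subdifferential. The choice of $w^+$ may depend on the entire past.

**Algorithm 2.1** IPSG with batch size one and snapshot period $J$

**Input:** integers $N,J\ge1$ and parameters $m_k,\eta_k,\bar\varepsilon_k,\hat\varepsilon_k$. Set $\tilde w_0=0$.

For $k=1,\dots,NJ$:

1. If $J$ divides $k-1$, set $\bar w=\tilde w_{k-1}$ and compute $\nabla f(\bar w)$.
2. Choose a starting point $w_0^k$.
3. For $t=1,\dots,m_k$, draw an index $i$ uniformly and independently, and set
$$v=\nabla f_i(w_{t-1}^k)-\nabla f_i(\bar w)+\nabla f(\bar w).$$
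Let $w_t^k$ be an $(\bar\varepsilon_k,\hat\varepsilon_k)$-solution for the data $(w_{t-1}^k,v,\eta_k)$.
4. Set $\tilde w_k=\frac1{m_k}\sum_{t=1}^{m_k}w_t^k$.

**Output:** $\tilde w_{NJ}$.

For $J=1$ this is the method of [14]. In general it uses $N$ full gradients and $2\sum_km_k$ further component gradients. The first lemma is a variant of the epoch estimates in [14, 16].

**Lemma 2.1** *Under AS.1, if $\eta_k\le1/(8L)$, then*

$$\mathbb E[G(\tilde w_k)]\le\frac{3\,\mathbb E\|w_0^k-w_*\|^2}{\eta_km_k}+16\eta_kL\,\mathbb E[B(\bar w)]+4(2m_k\bar\varepsilon_k+\hat\varepsilon_k).\tag{2.2}$$

*Proof* We omit the index $k$ and may assume that the right side is finite. Smoothness and the inclusion $-\nabla f(w_*)\in\partial h(w_*)$ give

$$0\le B(w)\le\min\Big\{G(w),\ \frac L2\|w-w_*\|^2\Big\}.\tag{2.3}$$

Let $e=v-\nabla f(w_{t-1})$. Given the past, $e$ has mean zero. The standard inequality $\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w_*)\|^2\le2LB(w)$ yields

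$$\mathbb E\|e\|^2\le4L\,\mathbb E[B(w_{t-1})+B(\bar w)].\tag{2.4}$$

By (2.1) and the smoothness and convexity of $f$,

$$\begin{aligned}
h(w_t)-h(w_*)&\le\Big\langle\frac{w_{t-1}-w_t-u}\eta-v,\ w_t-w_*\Big\rangle+\hat\varepsilon,\\
f(w_t)-f(w_*)&\le\langle\nabla f(w_{t-1}),w_t-w_*\rangle+\frac L2\|w_t-w_{t-1}\|^2.
\end{aligned}$$

Add these inequalities and use

$$\begin{aligned}
2\langle w_{t-1}-w_t,w_t-w_*\rangle&=\|w_{t-1}-w_*\|^2-\|w_t-w_*\|^2-\|w_t-w_{t-1}\|^2,\\
-\langle e,w_t-w_{t-1}\rangle&\le\eta\|e\|^2+\frac{\|w_t-w_{t-1}\|^2}{4\eta},\\
-\frac1\eta\langle u,w_t-w_*\rangle&\le2m\bar\varepsilon+\frac{\|w_t-w_*\|^2}{4\eta m}.
\end{aligned}$$

The total coefficient of $\|w_t-w_{t-1}\|^2$ is nonpositive. With $D_t=\mathbb E\|w_t-w_*\|^2$, we obtain

$$\mathbb E[G(w_t)]\le\frac{D_{t-1}-D_t}{2\eta}+4\eta L\,\mathbb E[B(w_{t-1})+B(\bar w)]+\frac{D_t}{4\eta m}+2m\bar\varepsilon+\hat\varepsilon.$$

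By (2.3), $4\eta LB(w_t)\le G(w_t)/2$ and $4\eta L\,\mathbb E[B(w_0)]\le D_0/(32\eta)$. Put $\bar D=\max_{1\le t\le m}D_t$ and

$$S=\frac{3D_0}{4\eta}+m\big(4\eta L\,\mathbb E[B(\bar w)]+2m\bar\varepsilon+\hat\varepsilon\big).$$

Summing over $t$ gives, for $1\le j\le m$,

$$\frac12\sum_{t=1}^j\mathbb E[G(w_t)]+\frac{D_j}{2\eta}\le S+\frac{\bar D}{4\eta}.$$

Choosing $j$ with $D_j=\bar D$ shows that $\bar D/(4\eta)\le S$. Choosing $j=m$ then gives $\sum_{t=1}^m\mathbb E[G(w_t)]\le4S$, and (2.2) follows from the convexity of $G$. □

We now construct the hard problems. They have $h=0$ and $L=3$; other values of $L$ follow by scaling the objective.

Let $N\ge0$ and $d=(N+1)n$, and write a point as $x=(x^0,\dots,x^N)$ with $x^k\in\mathbb R^n$. For each level $k=0,\dots,N$, fix numbers $\lambda_k\in(0,1]$ and $a_k>0$ and an integer $b_k\in[1,n]$. Set

$$\sigma_k=(n\lambda_k+1)a_k,\qquad \rho_k=\tfrac12a_k\sqrt{b_k}.$$

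These parameters are known to the method. The unknown data are the signs $\xi=(\xi^0,\dots,\xi^N)$, where $\xi^k\in\{-1,1\}^n$.

Let $\chi(z)=\max\{1-\|z\|^2,0\}^3$ for $z\in\mathbb R^n$. For $1\le i\le n$ and $1\le k\le N$, define

$$Q_i(x)=\sum_{j=0}^N\big(\lambda_j\|x^j\|^2+(x_i^j)^2\big),$$

$$c_{k,i}(x)=4\sigma_k^2\ \chi\!\left(\frac{x^{k-1}-a_{k-1}\xi^{k-1}}{\rho_{k-1}}\right)\sin\!\left(\frac{\xi_i^kx_i^k-a_k}{4\sigma_k}\right).$$

The truncated components, for $0\le k\le N$, and the actual components are

$$f_i^{[k]}(x)=\frac12Q_i(x)-\sigma_0\xi_i^0x_i^0-\sum_{j=1}^kc_{j,i}(x),\qquad f_i=f_i^{[N]}.\tag{2.5}$$

We require that

$$320\,\sigma_k^2\le\lambda_{k-1}b_{k-1}a_{k-1}^2,\qquad k=1,\dots,N.\tag{2.6}$$

**Lemma 2.2** *Suppose that (2.6) holds. Then each $f_i^{[k]}$ has a 3-Lipschitz gradient and is strongly convex with modulus $\frac12\min_j\lambda_j$. The minimizer of $f$ is $w_*=(a_0\xi^0,\dots,a_N\xi^N)$, and*

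$$\frac14Q(x-w_*)\le G(x)\le\frac34Q(x-w_*),\qquad\text{where }Q(p)=\sum_{k=0}^N\Big(\lambda_k+\frac1n\Big)\|p^k\|^2.\tag{2.7}$$

*Proof* The function $\chi$ is twice continuously differentiable. For $s=\|z\|^2\le1$,

$$\nabla\chi(z)=-6(1-s)^2z,\qquad\nabla^2\chi(z)=-6(1-s)^2I+24(1-s)zz^T.$$

The maximum of $6\sqrt s(1-s)^2$ is attained at $s=1/5$ and is less than 2. Also $24s(1-s)\le6$. Hence $0\le\chi\le1$, $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le6$ everywhere.

Fix a direction $p$, and put $\alpha=\sigma_k\|p^{k-1}\|/\rho_{k-1}$ and $\beta=|p_i^k|$. The product rule gives

$$|\langle p,\nabla^2c_{k,i}(x)p\rangle|\le24\alpha^2+4\alpha\beta+\frac{\beta^2}4\le40\alpha^2+\frac{\beta^2}2\le\frac{\lambda_{k-1}\|p^{k-1}\|^2+(p_i^k)^2}2,$$

where the last step is (2.6). Summing over the levels, we get

$$\frac12Q_i(p)\le\langle p,\nabla^2f_i^{[k]}(x)p\rangle\le\frac32Q_i(p)\le3\|p\|^2.\tag{2.8}$$

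This proves the first claim.

Since $\chi(0)=1$ and $\nabla\chi(0)=0$, the derivative of $f_i$ with respect to $x_j^k$ at $w_*$ is

$$\lambda_ka_k\xi_j^k+\mathbf 1_{\{i=j\}}(a_k-\sigma_k)\xi_j^k.$$

Its sum over $i$ is zero by the definition of $\sigma_k$, so $\nabla f(w_*)=0$. Finally, $Q=\frac1n\sum_iQ_i$, so (2.7) follows from (2.8) and Taylor's formula. □

The next lemma shows that each level costs almost a complete pass over the components.

**Lemma 2.3** *Suppose that (2.6) holds. Let $T=\sum_{k=0}^N(n-b_k)$, and assume that*

$$2T\sum_{k=0}^{N-1}e^{-b_k/8}+e^{-b_N/8}\le\frac12.\tag{2.9}$$

*Then for every method that makes at most $T$ queries, there is a choice of $\xi$ for which*

$$\mathbb E[G(\hat w)]\ge\frac{\lambda_Nb_Na_N^2}{32}.\tag{2.10}$$

*Proof* Fix the random seed of the method, and let the signs be independent and uniform. We may assume that exactly $T$ queries are made. Divide them into consecutive phases $0,\dots,N$, where phase $k$ has $n-b_k$ queries. Define

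$$\mathcal B_k=\{x:\ \|x^k-a_k\xi^k\|<\rho_k\}.$$

Consider an auxiliary run in which a query $(i,y,\eta)$ of phase $k$ is answered using $f_i^{[k]}$. Call $y$ and $\operatorname{prox}_{\eta f_i^{[k]}}(y)$ the *test points* of this query. Call the auxiliary run *good* if both of the following hold:

- no test point of phase $k$ lies in $\mathcal B_j$, for any $k\le j<N$;
- the output does not lie in $\mathcal B_N$.

We first show that a good auxiliary run coincides with the true run. The function $c_{j+1,i}$ and its gradient vanish outside $\mathcal B_j$. Hence $f_i$ and $f_i^{[k]}$ have the same values and gradients at the test points of phase $k$. In particular, $x=\operatorname{prox}_{\eta f_i^{[k]}}(y)$ satisfies $x+\eta\nabla f_i(x)=y$. Since $f_i$ is convex, $x=\operatorname{prox}_{\eta f_i}(y)$. By induction, the two runs have the same queries, answers and output.

Next we bound the probability that the auxiliary run is not good. The function $f_i^{[k]}$ depends only on $\xi^0,\dots,\xi^{k-1}$ and on the single sign $\xi_i^k$. Expose all of $\xi^0,\dots,\xi^{k-1}$ at the start of phase $k$, and expose $\xi_i^k$ when index $i$ is queried in that phase. The exposed signs determine the run so far, including the current test points, and they determine which sign is exposed next. The unexposed signs therefore remain independent and uniform. Up to the end of phase $k$, every level $j\ge k$ has at least $b_j$ unexposed signs.

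Let $x$ be a point determined by the exposed signs, and select $b_j$ unexposed signs of level $j$. Independently, each of them satisfies $\xi_i^jx_i^j\le0$ with probability at least $1/2$. Each one that does contributes at least $a_j^2$ to $\|x^j-a_j\xi^j\|^2$. Thus $x\in\mathcal B_j$ requires that fewer than $b_j/4$ of them do so. By Hoeffding's inequality, this has conditional probability at most $e^{-b_j/8}$.

There are $2T$ test points and one output. By a union bound and (2.9), the auxiliary run is good with probability at least $1/2$. In that event $\hat w\notin\mathcal B_N$, and (2.7) gives

$$G(\hat w)\ge\frac{\lambda_N\rho_N^2}4=\frac{\lambda_Nb_Na_N^2}{16}.$$

Averaging over the seed proves (2.10) on average over $\xi$, and hence for some $\xi$. □

**Remark 2.1** Condition (2.6) mirrors the variance bound (2.4). Up to constants, its right side is the objective gap that remains while level $k-1$ is unsolved. Its left side is the variance that the components acquire when level $k$ becomes visible. The construction therefore produces as much new variance as (2.4) permits, and it does so again at every level.

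## 3 Complexity bounds for strongly convex case

In this section the problem class consists of the problems satisfying AS.1 for which $f$ is $\mu$-strongly convex and $G(0)\le\Delta$. The lower bound uses the same curvature at every level.

**Theorem 3.1** *Let $6\le\kappa\le n$, and let $N\ge0$ and $b$ be integers with*
$$8\ln\big(4(N+1)^2n\big)\le b\le n.$$
*For every method that makes at most $(N+1)(n-b)$ queries, there is a problem in the class, with $h=0$ and $d=(N+1)n$, on which*

$$\mathbb E[G(\hat w)]\ge\frac b{32n}\left(\frac{b\kappa}{2^{12}n^2}\right)^N\Delta.\tag{3.1}$$

*Proof* By scaling, assume that $L=3$, so that $\mu=3/\kappa$. Put $q=2^{-12}b\kappa/n^2$ and choose

$$\lambda_k=\frac6\kappa,\qquad b_k=b,\qquad a_k^2=\frac{\kappa\Delta}{6n}\,q^k.$$

Then $\sigma_k\le7na_k/\kappa$, and (2.6) holds because $320\cdot49\cdot2^{-12}\le6$. By Lemma 2.2, every component is $\mu$-strongly convex, and

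$$G(0)\le\frac34\cdot\frac7\kappa\cdot n\sum_{k=0}^Na_k^2\le\frac{7\Delta}{8(1-q)}\le\Delta.$$

The left side of (2.9) is at most $2(N+1)^2ne^{-b/8}\le1/2$. Now (3.1) is (2.10). □

To match this bound, we keep each snapshot for several epochs and halve the step size between them.

**Theorem 3.2** *Write $k=rJ+j$ with $0\le r<N$ and $1\le j\le J$. In Algorithm 2.1, choose*

$$w_0^k=\tilde w_{k-1},\qquad\eta_k=\frac{2^{-j}}{64L},\qquad m_k=\lceil1536\,\kappa\,2^j\rceil,\qquad2m_k\bar\varepsilon_k+\hat\varepsilon_k\le2^{-k-4}\Delta.$$

*Then $\mathbb E[G(\tilde w_{NJ})]\le2^{-NJ}\Delta$ for every problem in the class. The method uses at most $N(n+2^{J+13}\kappa)$ component gradients in total.*

*Proof* We show by induction that $\mathbb E[G(\tilde w_k)]\le2^{-k}\Delta$. This holds for $k=0$.

The snapshot in epoch $k$ is $\tilde w_{rJ}$. Strong convexity gives $\|w-w_*\|^2\le2G(w)/\mu$, and the parameters satisfy $\mu\eta_km_k\ge24$. By (2.2) and (2.3),

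$$\mathbb E[G(\tilde w_k)]\le\frac14\,2^{1-k}\Delta+2^{-j-2}\,2^{-rJ}\Delta+2^{-k-2}\Delta=2^{-k}\Delta.$$

For each snapshot, the inner loops use at most $2\sum_{j=1}^J1537\,\kappa\,2^j\le2^{J+13}\kappa$ component gradients. □

**Corollary 3.3** *Let $\kappa\ge6$.*

(1) *Fix $N\ge1$ and $\omega\in(0,1)$. If $n/\kappa$ is sufficiently large, the optimal error with at most $(N+1-\omega)n$ queries is $\Theta((\kappa/n)^N\Delta)$. The constants depend only on $N$ and $\omega$.*

(2) *Let $\ell=\log(\Delta/\varepsilon)/\log(n/\kappa)$. Suppose that $n/\kappa\to\infty$, $\ell\to\infty$ and $\log\ell=o(n)$. Then the least number of queries that guarantees expected error at most $\varepsilon$ is $(1+o(1))\,n\ell$.*

*Proof* (1) Apply Theorem 3.1 with $b=\lfloor\omega n/(N+1)\rfloor$, and Theorem 3.2 with
$$J=\left\lfloor\log_2\frac{(1-\omega)n}{2^{13}N\kappa}\right\rfloor.$$

(2) Fix $\omega\in(0,1/2)$. For the lower bound, take $b=\lceil\omega n\rceil$ and $N=\lfloor(1-\omega)\ell\rfloor$. The hypotheses of Theorem 3.1 eventually hold. The right side of (3.1) equals $\Delta(\kappa/n)^{(1-\omega+o(1))\ell}$, which eventually exceeds $\varepsilon=\Delta(\kappa/n)^\ell$. Hence at least $((1-\omega)^2-o(1))n\ell$ queries are needed.

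For the upper bound, take $J=\lfloor\log_2(2^{-13}\omega n/\kappa)\rfloor$ and $N=\lceil J^{-1}\log_2(\Delta/\varepsilon)\rceil$ in Theorem 3.2. Then $N=(1+o(1))\ell$, and the cost is at most $(1+\omega)Nn$. Letting $\omega\to0$ completes the proof. □

**Remark 3.1** For $n\gg\kappa$, an improvement of the bound in [14] by a factor of order $\log(n/\kappa)$ was already known for exact subproblems [6]. Lower bounds of the corresponding order were proved for oblivious linear iterations in [6] and under a linear-span protocol in [5]. Corollary 3.3 needs neither restriction, and it identifies the leading constant.

## 4 Complexity bounds for general convex case

In this section the problem class consists of the problems satisfying AS.1 with $\|w_*\|\le R$. The curvature of the hard problem now changes with the level: $n\lambda_k$ is roughly the square root of $n\lambda_{k-1}$. Both $R^2$ and the missing fraction $\omega$ of a pass are divided geometrically among the levels. This keeps the constant in the lower bound independent of $N$.

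**Theorem 4.1** *Let $N\ge0$ be an integer and $\omega\in(0,1]$, and suppose that*

$$n^{2^{-N}}\ge2^{16}/\omega.\tag{4.1}$$

*For every method that makes at most $(N+1-\omega)n$ queries, there is a problem in the class, with $h=0$ and $d=(N+1)n$, on which*

$$\mathbb E[G(\hat w)]\ge2^{-26}\,\omega^2\,\frac{LR^2}{n^{1-2^{-N}}}.\tag{4.2}$$

*Proof* By scaling, assume that $L=3$. Put $\beta_k=2^{k-N}$ and choose

$$b_k=\Big\lfloor\frac{\omega\beta_kn}2\Big\rfloor,\qquad a_k^2=\frac{\beta_kR^2}{2n},\qquad\lambda_k=\frac{\nu_k}n,\qquad\text{where }\nu_k=2^{-16}\omega\beta_k\,n^{2^{-k}}.$$

Clearly $\lambda_k\le1$. Since $\sum_k\beta_k<2$, we have

$$n\sum_{k=0}^Na_k^2\le R^2,\qquad T=\sum_{k=0}^N(n-b_k)\ge(N+1-\omega)n.$$

By (4.1), $\omega n\ge2^{16\cdot2^N}$. Hence $\omega\beta_kn/2\ge1$, and therefore

$$b_k\ge\omega\beta_kn/4.\tag{4.3}$$

We verify (2.6). For $1\le k\le N$, the definition of $\nu_k$ gives

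$$\nu_k^2=2^{-15}\omega\beta_k\,\nu_{k-1}\le\nu_{k-1}.$$

Since $\nu_N\ge1$ by (4.1), it follows that $\nu_k\ge1$ for every $k$. Thus $\sigma_k\le2\nu_ka_k$. Using $a_k^2=2a_{k-1}^2$ and (4.3), we obtain

$$320\,\sigma_k^2\le\frac5{64}\,\omega\beta_k\nu_{k-1}a_{k-1}^2\le\frac18\,\omega\beta_k\nu_{k-1}a_{k-1}^2\le\lambda_{k-1}b_{k-1}a_{k-1}^2.$$

By Lemma 2.2, the problem belongs to the class.

Next we verify (2.9). If $N=0$, it follows from $b_0\ge2^{14}$. If $N\ge1$, then (4.1) gives $\omega n\ge2^{16}\sqrt n$ and $N+1\le2^N\le(\log_2n)/16$. Consequently,

$$b_k\ge\frac{2^{18}\sqrt n}{\log_2n}\ge24\ln n,\qquad2TN+1\le2(N+1)^2n\le n^2.$$

The left side of (2.9) is therefore at most $1/n\le1/2$.

Lemma 2.3 now yields a problem on which

$$\mathbb E[G(\hat w)]\ge\frac1{32}\cdot\frac{\nu_N}n\cdot\frac{\omega n}4\cdot\frac{R^2}{2n}=2^{-24}\omega^2R^2\,n^{2^{-N}-1}.$$

Since $L=3<4$, this implies (4.2). □

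The matching method has $J=1$, so it is an instance of the algorithm in [14]. Its epochs double in length. Unlike in [14, Section 4], the step size changes between epochs, and every epoch starts at the origin. Only the snapshot carries information forward.

**Theorem 4.2** *Let $N\ge1$ and $M\ge2^{N+2}$ be integers. Define*

$$m_0=\Big\lfloor\frac M{2^{N+2}}\Big\rfloor,\qquad m_k=2^km_0,\qquad\delta_k=512\,LR^2\,\frac{m_0^{2^{-k}}}{m_k}.$$

*In Algorithm 2.1, choose*

$$J=1,\qquad w_0^k=0,\qquad\eta_k=\frac1{64L\,m_0^{2^{-k}}},\qquad2m_k\bar\varepsilon_k+\hat\varepsilon_k\le\frac{\delta_k}{32}.\tag{4.4}$$

*Then the method uses $N$ full gradients and at most $M$ further component gradients. For every problem in the class,*

$$\mathbb E[G(\tilde w_N)]\le2^{12}\,\frac{LR^2}{M^{1-2^{-N}}}.\tag{4.5}$$

*Proof* By (2.3), $B(\tilde w_0)\le LR^2/2\le\delta_0$. Suppose that $\mathbb E[B(\tilde w_{k-1})]\le\delta_{k-1}$. The parameters satisfy

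$$\frac{3R^2}{\eta_km_k}=\frac38\delta_k,\qquad16\eta_kL\delta_{k-1}=\frac12\delta_k,\qquad4(2m_k\bar\varepsilon_k+\hat\varepsilon_k)\le\frac18\delta_k.$$

Lemma 2.1 and (2.3) give $\mathbb E[B(\tilde w_k)]\le\mathbb E[G(\tilde w_k)]\le\delta_k$. By induction, this holds for $k=1,\dots,N$.

Since $m_0\le M$ and $m_N\ge M/8$, we obtain (4.5). The inner loops use $2\sum_{k=1}^Nm_k<4m_N\le M$ component gradients. □

We can now answer the question raised by (1.2).

**Corollary 4.3** *Consider methods that use at most $N$ full gradients and at most $M$ further queries, in any order.*

(1) *If $N\ge0$ and $2^{17\cdot2^N}\le M\le n/2$, the optimal error is at least*
$$2^{-30}LR^2M^{-(1-2^{-N})}.$$
*If also $N\ge1$, it is at most $2^{12}LR^2M^{-(1-2^{-N})}$.*

(2) *Fix $N\ge1$ and $\tau>0$. Expected error $\varepsilon$ can be guaranteed with $M=\mathcal O(\Lambda^\tau)$ as $\Lambda\to\infty$, uniformly in $n$, if and only if $\tau\ge2^N/(2^N-1)$.*

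(3) *Let $K\ge1$ and $\Lambda\ge2$. If expected error $\varepsilon$ is guaranteed for all $n$ with $M\le K\Lambda$, then*
$$N\ge\log_2\log_2\Lambda-\log_2(31+\log_2K).$$
*Conversely, IPSG attains this error with $M=\mathcal O(\Lambda)$ and $N=\log_2\log_2\Lambda+\mathcal O(1)$.*

*Proof* (1) The upper bound is Theorem 4.2. For the lower bound, take the hard problems of Theorem 4.1 with $n'=2M$ components and $\omega=1/2$. Repeat each component $\lfloor n/n'\rfloor$ times, and add zero functions to obtain $n$ components. This multiplies the objective by a known factor in $[1/2,1]$.

A full gradient of the new problem can be computed with $n'$ queries to the original one. The whole method can therefore be simulated with $Nn'+M=(N+\frac12)n'$ queries. By Theorem 4.1, its error on some problem is at least

$$\frac12\cdot2^{-28}LR^2(2M)^{-(1-2^{-N})}\ge2^{-30}LR^2M^{-(1-2^{-N})}.$$

(2) Sufficiency follows from Theorem 4.2, which holds for every $n$. Necessity follows from (1) with $n=2M$.

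(3) We may increase the budget to $M=\lceil K\Lambda\rceil\le2K\Lambda$ and take $n=2M$. Either $M^{2^{-N}}<2^{17}$, or (1) applies and gives $M^{2^{-N}}\le2^{30}M/\Lambda$. In both cases $\Lambda^{2^{-N}}\le2^{31}K$, which is the stated bound.

For the converse, apply Theorem 4.2 with $M=\lceil2^{13}\Lambda\rceil$ and $N=\lceil\log_2\log_2M\rceil$. Then $2^{N+2}\le8\log_2M\le M$ and $M^{2^{-N}}\le2$, so the error is at most $\varepsilon$. □

**Remark 4.1** For a fixed exponent $\tau>1$, the factor $\log(1/\varepsilon)$ in (1.2) can thus be replaced by $\lceil\log_2(\tau/(\tau-1))\rceil$ full gradients. No smaller fixed number works for all $n$ and $\varepsilon$.

In [14, Remark 4.3], the exponent $\tau>1$ comes from estimating the subproblem errors. Under the tolerances (4.4), $\tau=1$ is attainable. These tolerances are constant within an epoch and differ from the four schedules in [14], about which we make no claim.

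Finally, we count all queries together. Let $\mathcal T(n,\Lambda)$ be the least number of queries that guarantees expected error at most $\varepsilon=LR^2/\Lambda$.

**Corollary 4.4**

(1) *Fix $N\ge1$ and $\omega\in(0,1)$. For all sufficiently large $n$, the optimal error $\mathcal E$ with at most $(N+1-\omega)n$ queries satisfies*

$$2^{-26}\omega^2\,\frac{LR^2}{n^{1-2^{-N}}}\le\mathcal E\le\frac{2^{13}}{1-\omega}\,\frac{LR^2}{n^{1-2^{-N}}}.$$

(2) *There is an absolute constant $C$ such that, for $2\le\Lambda\le n$,*

$$(\ell-6)\,n\le\mathcal T(n,\Lambda)\le(\ell+C)\,n,\qquad\text{where }\ell=\log_2\frac{\log_2n}{\log_2(2n/\Lambda)}.\tag{4.6}$$

*In particular, $\mathcal T(n,n)=n\log_2\log_2n\pm\mathcal O(n)$, and $\mathcal T(n,\Lambda)\ge(\log_2\log_2n-6)\,n$ for all $\Lambda\ge n\ge2$.*

*Proof* (1) Combine Theorem 4.1 with Theorem 4.2 for $M=\lfloor(1-\omega)n\rfloor$.

(2) Put $z=2n/\Lambda\ge2$. Then $n^{2^{-\ell}}=z$ and $\varepsilon=zLR^2/(2n)$.

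The lower bound is trivial if $\ell\le6$. Otherwise, take $N=\lfloor\ell\rfloor-5$ and $\omega=1$. Then $n^{2^{-N}}\ge z^{32}\ge2^{31}z$, so (4.1) holds. By Theorem 4.1, every method with at most $Nn$ queries has worst-case error at least $2^5zLR^2/n>\varepsilon$. Since $N\ge\ell-6$, the lower bound follows.

For the upper bound, take $N=\lceil\ell\rceil+1$ and $M=2^{26}n$. Then $2^{N+2}\le16\log_2n\le M$ and $M^{2^{-N}}\le2^{13}z$. By Theorem 4.2, the error is at most $zLR^2/(2n)=\varepsilon$, and the cost is at most $Nn+M$.

The last assertions follow by setting $\Lambda=n$ and noting that $\mathcal T$ is nondecreasing in $\Lambda$. □

**Remark 4.2** Two published results complete the picture at higher accuracy.

- For minimization over a ball of radius $R$, with $n\ge2$ and $\Lambda$ above an absolute constant, every randomized method that queries points of the ball needs $\Omega(n+\sqrt{n\Lambda})$ component gradients in sufficiently large dimension [15].
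- The method of [13] solves (1.1) with $\mathcal O(n\log\log n+\sqrt{n\Lambda})$ component gradients, all taken in $\operatorname{dom}h$.

Combine these with Corollary 4.4, for large $n$ and $\Lambda\ge n$. Among methods that take component gradients in $\operatorname{dom}h$, the complexity of (1.1) is
$$\Theta\!\left(n\log\log n+\sqrt{\frac{nLR^2}\varepsilon}\right).$$
The restriction to $\operatorname{dom}h$ is used only to quote [15]. The lower bounds proved here do not need it.

## 5 Conclusion

We have determined how far the number of full gradients in the IPSG method can be reduced. For general convex problems and bounds that hold for all $n$, the best exponent available with $N$ full gradients is $\tau_N=2^N/(2^N-1)$. The exponent one requires $\log_2\log_2(LR^2/\varepsilon)-\mathcal O(1)$ full gradients. IPSG attains both limits with inexactly solved subproblems. The same construction shows that the term $n\log\log n$ is necessary for every randomized method at accuracy $LR^2/n$, and it gives matching bounds for strongly convex problems with $6\le\kappa\ll n$.

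The numerical constants have not been optimized. The hard problems have nonquadratic components and a dimension that grows with the budget. They do not settle the corresponding questions for least squares or in fixed dimension.
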